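# Open-Loop Stability Alone Does Not Prevent Compounding Error: Minimax Rates for Imitation in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning with continuous actions can amplify prediction errors exponentially in the horizon. For open-loop stable systems, this was known only for restricted classes of policies, and action chunking was shown to avoid it whenever chunks can be predicted accurately. We prove that no algorithm avoids it in general. There are smooth, contracting, time-invariant systems on which the expert's action is known to accuracy $\varepsilon$, yet every learner incurs error of order $\min\{2^T\varepsilon,\varepsilon^{0.01}\}$ over horizon $T$. We then determine the minimax error, with exact exponents. If the expert can be learned to accuracy $\varepsilon$ and the dynamics to accuracy $\eta\ge\varepsilon$, it is

$$\max_{t\le T}\ \min\{\lambda^t\varepsilon,\ \eta,\ R\rho^t\},$$

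where $\lambda$ is the growth rate of plain behavior cloning, $\rho$ is the contraction rate, and $R$ bounds the initial state. Underlying these bounds is a general equivalence: every imitation problem with a bounded, Lipschitz, stabilizing expert is statistically equivalent to an open-loop stable one. Finally, we show that in smooth systems a few perturbed replays of each demonstration, made without the expert, give a horizon-free guarantee that depends only on the policy class.

## 1 Introduction

A policy trained to imitate an expert is evaluated on states produced by its own mistakes. Simchowitz, Pfrommer and Jadbabaie (2025) showed that with continuous actions these mistakes can grow exponentially. For open-loop unstable systems, their lower bound covers every algorithm. For stable systems, it covers only smooth Markov policies with simple noise, and richer policies defeat their construction.

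The stable case is of particular interest because low-level tracking controllers are used to put manipulation tasks in this regime. Zhang, Pfrommer, Pan, Matni and Simchowitz (2025) proved that here the rollout error of a suitable *action-chunked* policy is comparable to its error in predicting chunks. They conjectured informally that predicting chunks costs little more than predicting single actions. This leaves the basic question open:

*In an open-loop stable system, is imitating an expert as easy as predicting its actions?*

**Contributions.** We show that the answer is no, and identify what imitation costs instead.

- **A lower bound for all algorithms (Theorem 1).** Exponential compounding persists in smooth, contracting systems for learners with arbitrary memory, randomness and computation. This includes chunked, delayed, long-context and diffusion policies.
- **An equivalence (Theorem 2).** Unstable imitation problems can be disguised as stable ones, without changing their difficulty or the complexity of the policy class.
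- **The minimax rate (Theorem 3).** Cloning, chunking through a learned model, and replaying a demonstration are jointly optimal.
- **A remedy that needs no dynamics class (Theorem 4).** If the robot can rehearse the demonstrations by itself, a Markov policy attains horizon-free error.

**Surprising Takeaways.**

> **Chunking pays for a model of the world.** To predict the expert's future actions, one must predict the states it will see. In the worst case, an offline learner improves on the growth rate of plain cloning only as far as those states are predictable.

> **Exploratory data matter in stable systems too.** When the dynamics are harder to learn than the expert, no change of policy parameterization can substitute for better data.

## 2 Preliminaries

An *instance* consists of deterministic dynamics $x_{t+1}=f(x_t,u_t)$ on $\mathbb R^{d_x}\times\mathbb R^{d_u}$, a deterministic Markov expert $\pi^\star$, and an initial law $D$. A *learner* knows a family $\mathcal P$ of instances. It receives $n$ independent expert trajectories of length $T$ from an unknown member, and then controls that member from a fresh $x_1\sim D$. Its input $u_t$ may be any measurable function of the demonstrations, the current history and private randomness.

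Let $(x_t^\star,u_t^\star)$ be the expert's trajectory from the same $x_1$. The **trajectory error** is

$$\mathsf{Err}=\max_{t\le T}\big(\|x_t-x_t^\star\|+\|u_t-u_t^\star\|\big).$$

The clipped sum of squares $\mathsf J_{\rm Traj}$ used by Zhang et al. (2025) lies between $\mathbb E\min\{1,\mathsf{Err}^2/2\}$ and $T\,\mathbb E\,\mathsf{Err}^2$. The **on-expert error** of a Markov policy is

$$\mathsf J_{\rm Demo}(\pi)=\mathbb E\sum_{t\le T}\|\pi(x_t^\star)-u_t^\star\|^2.$$

**The Compounding Errors problem.** Following Simchowitz et al. (2025), we compare the best attainable trajectory error with the best attainable on-expert error. The relevant notion of stability is the following.

**Definition 2.1 (EISS).** Dynamics are $(C,\rho)$-*exponentially incrementally input-to-state stable*, with $C\ge1$ and $\rho\in(0,1)$, if any two trajectories satisfy

$$\|x_t-x_t'\|\le C\rho^{t-1}\|x_1-x_1'\|+C\sum_{s<t}\rho^{t-1-s}\|u_s-u_s'\|.$$

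A pair $(\pi,f)$ is EISS if the closed loop $(x,v)\mapsto f(x,\pi(x)+v)$ is.

**Definition 2.2 (Regularity).** A pair $(\pi,f)$ is *regular* with constants $(b,\rho,L,C_{\rm cl})$ if

1. $f$ is $(b,\rho)$-EISS;
2. $(\pi,f)$ is $(C_{\rm cl},\rho)$-EISS;
3. $\pi$ is $L$-Lipschitz.

A family is regular if its members are regular with common constants. We write $\lambda=\rho+bL$.

These are the hypotheses of the chunking theorem of Zhang et al. (2025), with the two stability constants kept separate. For context, we summarize what was known. Our main theorems do not rely on it.

**Theorem A (informal).**

1. *(Simchowitz et al., 2025.) On some smooth regular family, every learner that returns a smooth Markov policy with state-independent noise suffers exponential compounding. If open-loop stability is dropped, there is a family on which every learner does.*
2. *(Zhang et al., 2025.) On a regular instance, a policy that executes sufficiently long chunks, generated by simulating an EISS policy–dynamics pair with a Lipschitz policy, has $\mathsf J_{\rm Traj}$ at most a constant times its squared error in predicting the expert's chunks.*

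**Additional Notation.** A map is $C$-*smooth* if its derivative is $C$-Lipschitz. The symbols $O_\star$ and $\Omega_\star$ hide dependence on the regularity and smoothness constants and on fixed exponents. They never hide dependence on $n,T,\varepsilon,\eta,R$ or the dimension.

## 3 No Policy Parameterization Suffices in Open-Loop Stable Systems

Our first result removes the restriction on the learner from the stable case of Theorem A(1). Proofs for this section are in Appendix A.

**Theorem 1 (Lower bound for all learners).** *Fix $\rho,\gamma\in(0,1)$. There are constants $L,C_{\rm cl},c>0$ such that, for all $n\ge1$, $T\ge2$ and $\varepsilon\in(0,1]$, some family has the following properties.*

1. *It is regular with constants $(1,\rho,L,C_{\rm cl})$, and all experts and dynamics are $1$-smooth and time-invariant.*
2. *The initial law is known, expert states and actions have norm at most $2$, and $d_x,d_u=O_\star(\log(2n/\varepsilon))$.*
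3. *One fixed policy $\pi_0$ has $\mathsf J_{\rm Demo}(\pi_0)\le\varepsilon^2$ on every member.*
4. *For every learner, on some member,*
$$\mathbb P\big[\mathsf{Err}\ge c\min\{2^T\varepsilon,\ \varepsilon^\gamma\}\big]\ge0.9.$$

The error appears in a fixed block of coordinates that is zero on every expert trajectory. It is therefore visible to a single known Lipschitz cost, and does not depend on how trajectories are coupled.

Theorem 1 is consistent with Theorem A(2). Together they show that the error of those chunk predictors can be exponentially larger than the error of one-step prediction.

**The mechanism.** Let $r_t$ be a signal that the learner cannot predict, and let $G$ be an unknown unstable matrix. Consider

$$z_{t+1}=u_t-r_t,\qquad y_{t+1}=r_{t+1}+Gz_{t+1},\qquad \pi^\star(z,y)=y-Gz.$$

An input affects only the next state, so the system is open-loop stable. The expert recovers $r_t$ from the state and plays it. Every demonstration thus shows $z=0$ and $u=y$, and reveals nothing about $G$.

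A learner could play in open loop if it knew $r_t$, but it must read $r_t$ from $y_t$. Writing its input as $u_t=y_t+v_t$ gives

$$z_{t+1}=Gz_t+v_t.$$

The learner is now controlling an unknown unstable system. In our construction $r_t$ is a deterministic function of the state, and its unpredictability is the error in learning the dynamics.

Here $r_t$ acts as a one-time pad. The same device applies to arbitrary nonlinear systems.

**Theorem 2 (Stable and unstable problems are equivalent).** *Let $\mathcal P$ be any family whose experts are uniformly bounded and $L$-Lipschitz and whose closed loops are $(C,\rho)$-EISS. No open-loop stability is assumed. For all $n,T$ and $\delta>0$, there is a family $\mathcal P^\sharp$ with states $(\tau,x,y)\in\mathbb R\times\mathbb R^{d_x}\times\mathbb R^{d_u}$ such that:*

1. *Its experts are the maps $(\tau,x,y)\mapsto\pi(x)+y$, where $\pi$ is an expert of $\mathcal P$.*
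2. *Every member is $(C',\rho)$-EISS in both open and closed loop, with $C'=\mathrm{poly}(C,L,1/\rho)$.*
3. *Any learner for either family can be converted to a learner for the other, with the same $n$, such that for all $\alpha>0$,*
$$\sup\mathbb P[\mathsf{Err}_{\rm new}>2(1+L)\alpha]\le\sup\mathbb P[\mathsf{Err}_{\rm old}>\alpha]+\delta.$$
*Each supremum is over the corresponding family.*

The two policy classes are isometric in the uniform norm. So if a guarantee depends only on covering numbers of the policy class and on stability and Lipschitz constants, assuming open-loop stability cannot improve it beyond changing those constants.

Theorem 2 uses large initial states. Once these are allowed, four dimensions suffice and the error reaches constant order.

**Corollary 3.1.** *For all $n\ge1$, $T\ge2$ and $\varepsilon\in(0,1]$, there is a family with $d_x=4$ and $d_u=1$, regular and smooth with universal constants, on which a fixed policy has $\mathsf J_{\rm Demo}\le\varepsilon^2$. Every learner has, on some member, $\mathsf{Err}\ge c\min\{1,4^T\varepsilon\}$ with probability at least $0.9$, where $c>0$ is universal.*

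## 4 Cloning, Chunking and Replay Are Jointly Minimax Optimal

We now quantify the value of a dynamics model. Proofs for this section are in Appendix B.

**Definition 4.1.** A regular family is $(\varepsilon,\eta)$-*learnable* if some estimator maps $n$ demonstrations to a pair $(\hat\pi,\hat f)$, regular with the same constants, such that on every member

$$\mathbb E\max_{t\le T}\|\hat\pi(x_t^\star)-u_t^\star\|^2\le\varepsilon^2,\qquad \mathbb E\max_{t<T}\|\hat f(x_t^\star,u_t^\star)-x_{t+1}^\star\|^2\le\eta^2.$$

Both are one-step supervised errors on a fresh expert trajectory. We take $0<\varepsilon\le\eta\le1$, $R\ge1$ and $T\ge2$, and define

$$\Psi(\lambda,\rho)=\max_{2\le t\le T}\ \min\{\lambda^t\varepsilon,\ \eta,\ R\rho^t\}.$$

**Theorem 3 (Minimax rate).** *Fix $b\ge1$, $\rho\in(0,1)$ and $L$ with $\lambda=\rho+bL>1$.*

1. ***Upper bound.** For every regular, $(\varepsilon,\eta)$-learnable family with $\|x_1\|\le R$, some learner satisfies, on every member,*
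$$(\mathbb E\,\mathsf{Err}^2)^{1/2}\le O_\star\big(\Psi(\lambda,\rho)\big).$$
2. ***Lower bound.** Fix any $\lambda_-\in(1,\lambda)$ and $\rho_-\in(0,\rho)$. There is a constant $C_{\rm cl}$ with the following property. For all $n,T,R,\varepsilon,\eta$, there is such a family, of dimension $O_\star(\log(2n/\varepsilon))$, for which every learner satisfies, on some member,*
$$\mathbb P\big[\mathsf{Err}\ge\Omega_\star\big(\Psi(\lambda_-,\rho_-)\big)\big]\ge0.9.$$
*The family can be taken $1$-smooth if $R\rho_-^t$ is replaced by its square.*

Each term of $\Psi$ corresponds to a strategy.

| Strategy | What the learner plays | Action error at time $t$ |
|---|---|---|
| Clone | $\hat\pi(x_t)$ | $\lambda^t\varepsilon$ |
| Chunk | actions simulated from $(\hat\pi,\hat f)$ | $\eta$ |
| Replay | the actions of one demonstration | $R\rho^t$ |

Up to constants, the rate has the closed form

$$\Psi(\lambda,\rho)\asymp\min\{\lambda^T\varepsilon,\ \eta,\ R^{1-\gamma_\star}\varepsilon^{\gamma_\star}\},\qquad \gamma_\star=\frac{\log(1/\rho)}{\log(\lambda/\rho)}.$$

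> **Key Findings**
>
> - **There is a sharp threshold at $\rho+bL=1$.** Below it, plain cloning has error $O_\star(\varepsilon)$. Above it, in the worst case over stabilizing experts, no algorithm has a smaller growth rate than cloning until the other two terms intervene.
> - **Chunking is optimal where it helps.** When the middle term is the smallest, the error of the dynamics model is both attainable and unavoidable.
> - **Without a model, the statistical rate is polynomially worse.** For $R=\eta=1$ and long horizons, accuracy $\varepsilon$ on the expert yields accuracy $\varepsilon^{\gamma_\star}$ in closed loop. No larger exponent holds for all regular families.

## 5 Rehearsal Removes the Need for a Dynamics Model

A one-time pad fails when it is reused. If the robot repeats a demonstration from the same initial state with slightly different inputs, the unpredictable part of the motion cancels in the difference. This suggests a way of collecting data that does not involve the expert.

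Equip sequences with the norm $\max_t\|\cdot\|$, and operators with the induced norm. Along an expert trajectory, let $\mathsf M$ be the derivative of the map $u_{1:T}\mapsto x_{1:T}$, and let $\mathsf K_\pi$ be block diagonal with blocks $\nabla\pi(x_t^\star)$. Define

$$\mathsf S(\pi,\mathsf M)=\|(I-\mathsf K_\pi\mathsf M)^{-1}\|,\qquad \Gamma=1+\frac{LC_{\rm cl}}{1-\rho}.$$

The inverse exists because $\mathsf M$ is strictly block lower triangular.

**Practice 1 (Rehearsal).** Fix a period $\ell$ and an amplitude $h$.

1. For each demonstration, residue $j$ modulo $\ell$, and input coordinate $i$, reset to the demonstration's initial state. Replay its actions, adding $he_i$ at all times congruent to $j$.
2. For $t-\ell\le s<t$, let column $i$ of $\hat{\mathsf M}_{ts}$ be $1/h$ times the state deviation at time $t$ in replay $(s\bmod\ell,i)$. Set all other blocks to zero.
3. Return any $\hat\pi\in\Pi$ that fits the demonstrated actions exactly and has $\mathsf S(\hat\pi,\hat{\mathsf M})\le2\Gamma$ on every demonstration.

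Let $N(\delta)$ be the smallest size of a $\delta$-net in $\Pi$, for the uniform norm on the unit neighborhood of the expert's states.

**Theorem 4.** *Let $(\pi^\star,f)$ be regular, with $\pi^\star\in\Pi$. Suppose all policies in $\Pi$ are $L$-Lipschitz, and that they and $f$ are $C_{\rm sm}$-smooth. For suitable $\ell=O_\star(\log(2d_u))$ and $h=\Omega_\star(1/(\ell\sqrt{d_u}))$, Practice 1 is feasible. For every $\delta\le\delta_0$, where $\delta_0=\Omega_\star(1)$, its output satisfies*

$$\mathbb P\big[\mathsf{Err}>O_\star(\delta)\big]\le\frac{\log N(\delta)+1}{n}.$$

The proof is in Appendix C. The procedure uses $O_\star(d_u\log(2d_u))$ replays per demonstration, and the bound involves neither $T$ nor a dynamics class.

The family of Theorem 1 has $\log N(2\varepsilon)=O_\star(\log^3(2/\varepsilon))$, whatever $n$ it was built for. On that family, polylogarithmically many rehearsed demonstrations give error $O_\star(\varepsilon)$ with probability $0.9$.

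## 6 Related Work

Compounding error is polynomial in the horizon when the expert can be learned in a discrete loss (Ross and Bagnell, 2010), and log-loss cloning can remove it (Foster et al., 2024). Interactive and noise-injected data collection (Ross et al., 2011; Laskey et al., 2017; Zhang et al., 2025) change the data, so our lower bounds do not apply to them.

The closest results are those in Theorem A. Lazzati et al. (2026) analyze chunked and delayed policies, again assuming accurate multi-step prediction. Their lower bounds concern specific kinds of policies. Zeng et al. (2026) study long-context policies empirically as an alternative to open-loop execution.

Our proofs borrow several ideas. From Simchowitz et al. (2025) we take the plan of planting a small regression error and amplifying it through gains that demonstrations do not reveal. Tracking the unexplored directions of a Gaussian matrix is the method of Chen and Hazan (2021), who build on Braverman et al. (2020). Random gains as an obstacle to stabilization go back to Athans et al. (1977), and the one-time pad was analyzed by Shannon (1949). The new ingredient is the masking that makes these obstacles operate inside a stable system, together with a construction that attains the exact growth rate. The upper bounds in Theorem 3 are elementary, and the chunking bound adapts Zhang et al. (2025).

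Theorem 4 is related to stability-constrained imitation (Havens and Hu, 2021; Tu et al., 2022), to matching the expert's derivatives (Pfrommer et al., 2022), and to imitation with a gain-synthesis oracle (Block et al., 2023). It uses measured responses in place of a model, expert derivatives or an oracle.

## 7 Discussion and Limitations

Our lower bounds are worst-case statements. They do not contradict the practical success of chunking, but show that its guarantee requires predictable motion as well as stability.

Some quantitative gaps remain. The constant $C_{\rm cl}$ in Theorem 3 grows as $\lambda_-\uparrow\lambda$ or $\rho_-\uparrow\rho$, and we do not determine the optimal growth rate for a fixed $C_{\rm cl}$. For smooth families, the replay term is matched only up to squaring. Our bounded construction has logarithmic dimension, while the four-dimensional one needs large initial states.

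Rehearsal assumes exact resets and smooth deterministic dynamics, and its constrained fit may be computationally hard. We have not tested it experimentally.

## Appendix A: Proofs and Additional Details for Section 3

### A.1 Proof preliminaries

We use two Gaussian facts.

**(G1)** If $G\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries, then $\mathbb P[\|G\|>3]$ and $\mathbb P[\|g\|>2]$ are at most $e^{-d/2}$ (Davidson and Szarek, 2001).

**(G2)** Let $X\sim\mathcal N(\bar x,\theta^2I_d)$, and let $V$ be a subspace of dimension at most $d/2$. Then

$$\mathbb P\big[\operatorname{dist}(X,V)<\theta\sqrt{d/8}\big]\le e^{-d/8}.$$

Indeed, by Anderson (1955), a centered Gaussian gives no more mass to a translate of a centered ball than to the ball itself. So we may take $\bar x=0$. For $k\ge d/2$, Markov's inequality applied to $e^{-3\chi_k^2/2}$ gives $\mathbb P[\chi_k^2\le d/8]\le e^{3d/16}4^{-k/2}\le e^{-d/8}$.

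Fix $b,\rho,L$ and $\lambda_-\in(1,\lambda)$, $\rho_-\in(0,\rho)$. Choose $a\in[\rho_-,\rho)$ and $\kappa\in(0,L)$ with $\mu:=a+b\kappa>\lambda_-$. Then choose an integer $m\ge1$ such that

$$\Lambda:=b\kappa\mu^m/16\ \ge\ 4\lambda_-^{p},\qquad p:=m+1. \tag{1}$$

Theorem 1 and the lower bound in Theorem 3 follow from the next proposition.

**Proposition A.1 (Hard family).** *Let $2\le H\le T$ and $0<h\le(1-a)R/4$. Let $q^1,\dots,q^{20n}\in\mathbb R^k$ have norms in $[(1+a)R/2,R]$ and pairwise distances greater than $2h$. Let $0<\omega\le\min\{1,ha^H\}$. There is a regular family, with $C_{\rm cl}=O_\star(1)$ and dimensions at most $k+O_\star(H)$, such that:*

- *(a) The initial law is uniform on the points $(q^j,0)$. Expert states have norm at most $R+1$, and expert actions at most $1$.*
- *(b) One member $(\pi_0,f_0)$ has next-state error at most $\omega$ along every expert trajectory of every member. Its action error is at most $\omega\lambda_-^{-H}$ at time $1$ and zero afterwards.*
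- *(c) If $\omega\le(ha^H)^2$, all experts and dynamics are $1$-smooth.*
- *(d) A fixed block $z$ of the state vanishes on expert trajectories. Every learner has, on some member, $\max_{t\le H}\|z_t\|\ge\Omega_\star(\omega)$ with probability at least $0.9$.*

For $h=(1-a)R/4$, suitable points exist with $k=O(\log(2n))$. This is because a sphere of radius $R$ contains exponentially many points, in its dimension, at pairwise distance at least $R$.

### A.2 The construction

Set $d=\lceil C_1H\rceil$, $\sigma=c_1\omega$ and $\sigma_0=\sigma\lambda_-^{-H}$. Here $C_1\ge2$ is a large constant and $c_1$ is a small one.

The state is $(q,\xi)$, with a *context* $q\in\mathbb R^k$ and $\xi=(z,y^0,\dots,y^m)$. The input is $u=(u^0,\dots,u^m)$. All blocks of $\xi$ and $u$ lie in $\mathbb R^d$. A member of the family is specified by

- a matrix $G\in\mathbb R^{d\times d}$ with $\|G\|\le3$;
- *seeds* $e_j\in\mathbb R^d$ with $\|e_j\|\le2\sigma_0$, for $j\le20n$;
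- *pads* $r^i_{j,t}\in\mathbb R^d$ with $\|r^i_{j,t}\|\le2\sigma$, for $0\le i\le m$ and $2\le t\le H$. Pads at other times are zero.

**Linear part.** Define $\xi_+=A\xi+Bu$ and $K$ by

$$z_+=\tfrac14(ay^m+bu^m),\qquad y^0_+=Gz_+,\qquad y^1_+=bu^0,\qquad y^{i+1}_+=ay^i+bu^i\quad(1\le i<m),$$

$$K\xi=\kappa\big(\tfrac14(y^0-Gz),\,y^1,\dots,y^m\big).$$

This is the example of Section 3, followed by a chain of amplifying stages. Since $\sqrt{1+\|G\|^2}\le4$, we have $\|A\|\le a$, $\|B\|\le b$ and $\|K\|\le\kappa$.

The matrix $A+BK$ is nilpotent. After one application, $y^0=Gz$. After two, $y^1=0$. After $m+1$, $y^1=\dots=y^m=0$. Hence $(A+BK)^{m+2}=0$.

**Nonlinear part.** Let $g_{j,1}=(0,\dots,0,e_j)$ and $g_{j,t}=0$ for $t>1$. Put

$$\xi_{j,t}=(0,r^0_{j,t},\dots,r^m_{j,t}),\qquad u_{j,t}=K\xi_{j,t}+g_{j,t},\qquad w_{j,t}=\xi_{j,t+1}-A\xi_{j,t}-Bu_{j,t}.$$

Let $\phi$ be a smooth radial bump with values in $[0,1]$, supported in the unit ball, with $\phi(0)=1$ and with first and second derivatives bounded by a universal constant. Put $\phi_{j,t}(q)=\phi((a^{1-t}q-q^j)/h)$.

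These bumps have disjoint supports. For equal $t$, this follows from the separation of the $q^j$. For different $t$, it follows from $a(R+h)<(1+a)R/2-h$. Define

$$g=\sum_jg_{j,1}\phi_{j,1},\qquad w=\sum_j\sum_{t\le H}w_{j,t}\phi_{j,t},$$

$$f(q,\xi,u)=\big(aq,\ A\xi+Bu+w(q)\big),\qquad \pi(q,\xi)=K\xi+g(q).$$

By induction, the expert started at $(q^j,0)$ has states $(a^{t-1}q^j,\xi_{j,t})$ and actions $u_{j,t}$. Its $z$-block is zero, so **its trajectory does not depend on $G$**.

**Regularity.** All $\xi_{j,t}$, $u_{j,t}$ and $w_{j,t}$ have norm $O_\star(\sigma)$. So the first derivatives of $g$ and $w$ are $O_\star(\sigma/(ha^H))$, and their second derivatives are $O_\star(\sigma/(ha^H)^2)$. For small $c_1$, this gives (a), (c), $\operatorname{Lip}(g)\le L-\kappa$ and $\operatorname{Lip}(w)\le\rho-a$. Therefore $\pi$ is $L$-Lipschitz, and

$$\|f(x,u)-f(x',u')\|\le\rho\|x-x'\|+b\|u-u'\|.$$

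Thus $f$ is $(b,\rho)$-EISS.

In closed loop with input perturbation $v_t$,

$$\xi_{t+1}=(A+BK)\xi_t+(w+Bg)(q_t)+Bv_t.$$

Nilpotency gives $\|(A+BK)^i\|\le(\mu/\rho)^{m+1}\rho^i$ for all $i$. The map $w+Bg$ is $\lambda$-Lipschitz, contexts contract at rate $a$, and $\sum_{s<t}\rho^{t-1-s}a^{s-1}\le\rho^{t-1}/(\rho-a)$. Unrolling the recursion shows that the closed loop is $(O_\star(1),\rho)$-EISS.

For (b), take the member with all parameters zero, and call its gain $K_0$. Since $K_0\xi_{j,t}=K\xi_{j,t}$, its action error is $\|g_{j,t}\|$. Its next-state error is $O_\star(\sigma)$. Both meet the stated bounds for small $c_1$.

### A.3 Proof of Proposition A.1(d)

**Step 1: a Gaussian prior.** Draw $G$, the seeds and the pads independently, with centered Gaussian entries of variances $1/d$, $\sigma_0^2/d$ and $\sigma^2/d$ respectively. Condition each on its norm bound. It suffices to prove (d) on average over this prior.

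With probability at least $0.95$, the test context $j$ occurs in no demonstration. Fix such a choice of contexts, the parameters of all other contexts, and the learner's randomness. This fixes the demonstrations and leaves the law of $(G,e_j,r_{j,\cdot})$ unchanged. The learner is now a deterministic function of its test history.

We remove the norm conditioning on these remaining parameters. The test trajectory is still well defined, and by (G1) all probabilities change by at most $(pH+2)e^{-d/2}$. We drop the index $j$ from the seed and pads.

**Step 2: what the learner sees.** Let $v_t=u_t-K_0\xi_t$, which the learner knows, and let $\Delta\xi_t=\xi_t-\xi_{j,t}$. Then $\Delta\xi_1=0$ and

$$\Delta\xi_{t+1}=A\Delta\xi_t+B(v_t+K_0\Delta\xi_t-g_{j,t}).$$

In blocks, this reads

$$\Delta y^0_t=Gz_t,\qquad \Delta y^1_{t+1}=\tfrac{b\kappa}{4}Gz_t+bv^0_t,\qquad \Delta y^{i+1}_{t+1}=\mu\Delta y^i_t+bv^i_t\quad(1\le i<m),$$

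$$z_{t+1}=\tfrac\mu4\Delta y^m_t+\tfrac b4\big(v^m_t-e\,\mathbf 1_{t=1}\big).$$

Set $z_t=0$ for $t\le1$, $\beta_0=1$, and $\beta_i=b\kappa\mu^{i-1}/4$ for $1\le i\le m$. Unrolling gives

$$y^i_t=\underbrace{\beta_iGz_{t-i}+r^i_t}_{=:\,o^i_t}+(\text{known}),\qquad z_t=\Lambda Gz_{t-p}-\tfrac b4e\,\mathbf 1_{t=2}+(\text{known}). \tag{2}$$

Each "known" term is a fixed linear function of $v_1,\dots,v_{t-1}$ that involves no unknown parameter.

For $2\le t\le H$, let $\mathcal F_t$ be generated by the seed $e$, the exact products $Gz_s$ for $s\le t-p$, and the noisy products $o^i_s$ for $2\le s\le t$. By (2) and induction, the learner's states and inputs through time $t$ are $\mathcal F_t$-measurable.

**Step 3: the posterior.** At time $t$, first reveal $Gz_{t-p}$, and also $e$ if $t=2$. This determines $z_t$. Then reveal the $o^i_t$.

In this order, every observation of $G$ is $G$ times a vector determined by earlier observations, plus either no noise or fresh $\mathcal N(0,\sigma^2I/d)$ noise. The vector is constant given the past, so each update is ordinary Gaussian conditioning. By induction, the rows of $G$ are conditionally independent Gaussians. They share the covariance they would have if the realized vectors had been fixed in advance.

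Let $V_t=\operatorname{span}\{z_s:s<t\}$, let $P_t$ project onto $V_t^\perp$, and let $\zeta_t=\|P_tz_t\|$. Fix $t\ge2$ with $t+p\le H$. Given $\mathcal F_{t+p-1}$, the exact observations determine $G$ on $V_t$. The row covariance $\Sigma$ is therefore supported on $V_t^\perp$, where its inverse is

$$d\Big(P_t+\sigma^{-2}\sum_{s\le t+p-1}\ \sum_{i=0}^m\beta_i^2\,P_tz_{s-i}z_{s-i}^\top P_t\Big).$$

A term is nonzero only if $s-i\ge t$, so there are at most $p^2$ nonzero terms.

Put $\alpha=\sigma/(p\max_i\beta_i)$. Let $E_t$ be the event that $\|z_s\|\le\alpha$ for all $s<t+p$, which belongs to $\mathcal F_{t+p-1}$. On $E_t$ we have $\Sigma\succeq P_t/(2d)$. Hence, on $E_t$, the vector $Gz_t$ is conditionally an isotropic Gaussian with variance at least $\zeta_t^2/(2d)$ per coordinate.

**Step 4: growth.** By (2), $z_{t+p}$ equals $\Lambda Gz_t$ plus an $\mathcal F_{t+p-1}$-measurable vector. The subspace $V_{t+p}$ is also $\mathcal F_{t+p-1}$-measurable, and has dimension at most $H\le d/2$. So (G2) gives

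$$\mathbb P\big[E_t\ \text{and}\ \zeta_{t+p}<\Lambda\zeta_t/4\big]\le e^{-d/8}.$$

At the start, $z_2=\frac b4(v_1^m-e)$ with $v_1$ deterministic and $b\ge1$. So (G2) also gives $\mathbb P[\zeta_2<\sigma_0/12]\le e^{-d/8}$.

Let $J=\lfloor(H-2)/p\rfloor$, and apply these bounds along the times $2,2+p,\dots,2+Jp$. Outside an event of probability $He^{-d/8}$, either $\|z_s\|>\alpha$ for some $s\le H$, or by (1),

$$\|z_{2+Jp}\|\ge\lambda_-^{Jp}\sigma_0/12\ge\lambda_-^{-(m+2)}\sigma/12.$$

Both thresholds are $\Omega_\star(\omega)$. The total failure probability is at most $0.05+(pH+2)e^{-d/2}+He^{-d/8}$, which is below $0.1$ for large $C_1$. ∎

### A.4 Proof of Theorem 1

Take $b=R=1$, $\rho_-=\rho/2$ and $\lambda_-=L=(2/\rho)^{2/\gamma}$. Apply Proposition A.1 with $h=(1-a)/4$ and

$$H=\min\Big\{T,\ 2+\Big\lfloor\frac{\log(1/\varepsilon)}{\log\lambda_-}\Big\rfloor\Big\},\qquad \omega=h^2\min\{\lambda_-^H\varepsilon,\ \rho_-^{2H}\}.$$

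Then $\omega\le(ha^H)^2\le ha^H\le1$ and $\omega\lambda_-^{-H}\le\varepsilon$, which gives claims 1–3. Claim 4 follows from $\lambda_-^H\varepsilon\ge\min\{2^T\varepsilon,1\}$ and $\rho_-^{2H}=\lambda_-^{-\gamma H}\ge\lambda_-^{-2\gamma}\varepsilon^\gamma$. ∎

**Remark A.2 (Size of the policy class).** In this family, $\|g\|\le\varepsilon$ everywhere. On $\{\|z\|\le1\}$, an operator-norm net of the matrices $G$ at radius $\varepsilon/L$, with $g=0$, is thus a $2\varepsilon$-net of the experts. Its log-cardinality is $O_\star(d^2\log(2/\varepsilon))=O_\star(\log^3(2/\varepsilon))$.

**Remark A.3 (Nonparametric rates).** Fix integers $k\ge1$ and $s\ge3$. In Proposition A.1, take $R=1$, $h\asymp n^{-1/k}$, $H=T$ and $\omega=\lambda_-^Th^s$. The hypotheses, including that of (c), hold once $n\ge e^{O_\star(T)}$. The function $g$ then lies in a fixed ball of $C^s(\mathbb R^k)$. The on-expert accuracy is $O_\star(n^{-s/k})$, while every learner incurs error $\Omega_\star(\lambda_-^Tn^{-s/k})$.

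### A.5 Proof of Theorem 2

**Construction.** For $(\pi,f,D)\in\mathcal P$, write $F(x,v)=f(x,\pi(x)+v)$. For each $1$-Lipschitz, $1$-smooth map $r:\mathbb R\to\mathbb R^{d_u}$, include in $\mathcal P^\sharp$ the instance with expert $\pi(x)+y$ and dynamics

$$\tau_+=\rho\tau/2,\qquad x_+=F(x,\,u-r(\tau)),\qquad y_+=r(\tau_+)-\pi(x_+).$$

Initially, $x_1\sim D$, $\tau_1$ is independent and uniform on $N$ distinct points of $(W,2W)$, and $y_1=r(\tau_1)-\pi(x_1)$. We choose $N$ and $W$ below.

**Stability.** In open loop, $x$ follows the $(C,\rho)$-EISS system $F$ with input $u_t-r(\tau_t)$. A difference in $\tau_1$ changes $x_t$ by at most

$$C\sum_{s<t}\rho^{t-1-s}(\rho/2)^{s-1}|\Delta\tau_1|\le2C\rho^{t-2}|\Delta\tau_1|.$$

In closed loop with perturbation $v_t$, the input to $F$ is $v_t+\pi(x_t)+y_t-r(\tau_t)$. This equals $v_t$ for $t\ge2$, from any initial state. At $t=1$, the extra term is $(L+2)$-Lipschitz in the initial state.

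In both cases, $\|\Delta y_t\|\le|\Delta\tau_t|+L\|\Delta x_t\|$ for $t\ge2$. These bounds prove claim 2.

**Change of input.** From the stated initial law, $y_t=r(\tau_t)-\pi(x_t)$ at all times and under any inputs. With $\tilde u_t=u_t-y_t$, it follows that

$$x_{t+1}=f(x_t,\tilde u_t),$$

and the expert plays $\tilde u_t=\pi(x_t)$. So $(x_t,\tilde u_t)$ is a trajectory of the original instance. Deviations from the expert satisfy $\|\Delta y_t\|\le L\|\Delta x_t\|$ and $\Delta u_t=\Delta\tilde u_t+\Delta y_t$. The two trajectory errors are therefore within a factor $2(1+L)$ of each other.

A learner for $\mathcal P$ now gives one for $\mathcal P^\sharp$: run it on $(x,\tilde u)$ and add $y_t$ to its output.

**Simulation.** Conversely, take a learner for $\mathcal P^\sharp$. In each demonstration and in the test episode, generate $\tau_t$ from its known law, and draw each $y_t$ independently and uniformly from $[-M,M]^{d_u}$. Add $y_t$ to the demonstrated actions, and subtract it from the learner's outputs. This defines a learner for $\mathcal P$.

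The $NT$ possible values of $\tau_t$, $t\le T$, are distinct. If $W$ is large enough in terms of the other parameters, disjoint bumps interpolate any values in $[-M,M]^{d_u}$ at these points by an admissible $r$. Draw those values independently and uniformly, and compare the resulting random member of $\mathcal P^\sharp$ with the simulation.

Except with probability $(n+1)^2/N$, the $n+1$ episodes have distinct values of $\tau_1$. In that case, given the past and $x_t$, each $y_t$ is uniform on the cube shifted by $-\pi(x_t)$. If $\|\pi\|\le U$, this law is within total variation $d_uU/(2M)$ of the unshifted one. The two experiments thus differ in total variation by at most

$$\frac{(n+1)^2}{N}+\frac{(n+1)Td_uU}{2M}.$$

Choose $N$ and $M$ to make this at most $\delta$, and then choose $W$. Bounding the average over $r$ by a supremum proves claim 3. ∎

### A.6 Proof of Corollary 3.1

On states $(q,z)\in\mathbb R^2$, let

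$$\pi(q,z)=g(q)+\theta(q)\tanh z,\qquad f(q,z,u)=\big(q/2,\ u-\pi(q,z)\big).$$

Here $|g|\le\varepsilon$, $|\theta|\le32$, and the first two derivatives of $g$ and $\theta$ are bounded by $1$. The closed loop is $(q,z,v)\mapsto(q/2,v)$, which is $(1,1/2)$-EISS.

Start at $z_1=0$, with $q_1$ uniform on $50n$ points. Choose them so that all $50nT$ possible values of $q_t$ are far enough apart for bump interpolation. Require $g$ to vanish at the values with $t\ge2$. The zero policy then has $\mathsf J_{\rm Demo}\le\varepsilon^2$.

Draw $g$ at the initial points uniformly from $[-\varepsilon,\varepsilon]$, and $\theta$ at all the points uniformly from $[-32,32]$, independently. Condition on the test context being unseen, which has probability at least $0.98$. Then

$$z_2=u_1-g(q_1),\qquad z_{t+1}=u_t-\theta(q_t)\tanh z_t\quad(t\ge2),$$

and each new coefficient is independent of the past.

If $X$ is uniform on $[-w,w]$, then $\mathbb E|u-X|^{-1/2}\le2w^{-1/2}$ for every $u$. Also, $|\tanh z|\ge\frac12\min\{1,|z|\}$. So $M_t=\mathbb E\min\{1,|z_t|\}^{-1/2}$ satisfies $M_2\le1+2\varepsilon^{-1/2}$ and $M_{t+1}\le1+M_t/2$. This gives

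$$M_T\le10\min\{1,4^T\varepsilon\}^{-1/2}.$$

By Markov's inequality, $|z_T|>10^{-6}\min\{1,4^T\varepsilon\}$ with unconditional probability at least $0.97$.

Apply Theorem 2 with $\delta=0.01$. The lifted maps are compositions of Lipschitz, smooth maps with universal constants, and the policy $(\tau,x,y)\mapsto y$ has $\mathsf J_{\rm Demo}\le\varepsilon^2$. ∎

## Appendix B: Proofs and Additional Details for Section 4

### B.1 The upper bound in Theorem 3

Let $\hat\varepsilon$ and $\hat\eta$ be the random maximal errors in Definition 4.1, so that $\mathbb E\hat\varepsilon^2\le\varepsilon^2$ and $\mathbb E\hat\eta^2\le\eta^2$. Write $\Delta$ for deviations from the expert. Open-loop EISS gives

$$\|\Delta x_t\|\le D_t:=b\sum_{s<t}\rho^{t-1-s}\|\Delta u_s\|.$$

Hence $\mathsf{Err}\le(1+\frac b{1-\rho})\max_t\|\Delta u_t\|$, and it suffices to bound action errors.

**Clone.** While $u_t=\hat\pi(x_t)$, we have $\|\Delta u_t\|\le\hat\varepsilon+LD_t$, and so $D_{t+1}\le\lambda D_t+b\hat\varepsilon$. For $\lambda>1$, this gives $\|\Delta u_t\|=O_\star(\lambda^t\hat\varepsilon)$. For $\lambda<1$, it gives $\|\Delta u_t\|=O_\star(\hat\varepsilon)$, which is the claim below the threshold.

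**Chunk.** Let $\Phi(x)=\hat f(x,\hat\pi(x))$, and play $u_t=\hat\pi(\Phi^{t-1}(x_1))$. By regularity, the iterate $\Phi^i$ is $C_{\rm cl}\rho^i$-Lipschitz, and $\hat f$ is $b$-Lipschitz in its input. Thus $\|\Phi(x_s^\star)-x_{s+1}^\star\|\le b\hat\varepsilon+\hat\eta$. Telescoping gives

$$\|\Phi^{t-1}(x_1)-x_t^\star\|\le\sum_{s<t}\big\|\Phi^{t-1-s}(\Phi(x_s^\star))-\Phi^{t-1-s}(x_{s+1}^\star)\big\|\le\frac{C_{\rm cl}(b\hat\varepsilon+\hat\eta)}{1-\rho}.$$

So $\|\Delta u_t\|=O_\star(\hat\varepsilon+\hat\eta)$ for all $t$.

**Replay.** By closed-loop EISS, the action at time $t$ of any demonstration is within $2LC_{\rm cl}R\rho^{t-1}$ of $u_t^\star$.

**Combination.** Consider the learner that clones while $\lambda^t\varepsilon\le R\rho^t$, and afterwards plays the corresponding actions of the first demonstration. Its action error at time $t$ is at most

$$O_\star(1+\hat\varepsilon/\varepsilon)\cdot\min\{\lambda^t\varepsilon,R\rho^t\}.$$

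Use this learner if $\max_{t\le T}\min\{\lambda^t\varepsilon,R\rho^t\}\le\eta$, and chunk otherwise. The term $t=1$ is at most $1/\rho$ times the term $t=2$, so the root-mean-square error is $O_\star(\Psi(\lambda,\rho))$. ∎

### B.2 The lower bound in Theorem 3

Let $\psi=\Psi(\lambda_-,\rho_-)$, or its modification with $(R\rho_-^t)^2$ in the smooth case. Let $H$ be the smallest maximizing time. The quantity being maximized is nonincreasing once $\lambda_-^t\varepsilon\ge1$, so $H=O_\star(\log(2/\varepsilon))$.

Apply Proposition A.1 with $h=(1-a)R/4$ and $\omega=(1-a)^2\psi/16$. In both cases $\psi\le\min\{1,Ra^H\}$, so $\omega\le\min\{1,ha^H\}$. In the smooth case, also $\omega\le(ha^H)^2$.

Since $\omega\lambda_-^{-H}\le\varepsilon$ and $\omega\le\eta$, part (b) shows that the family is $(\varepsilon,\eta)$-learnable. Part (d) gives the bound. ∎

## Appendix C: Proofs and Additional Details for Section 5

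We prove Theorem 4. Put $S=b/(1-\rho)$. We repeatedly use the following consequence of the Neumann series:

$$\|(I-X)^{-1}\|\le\nu\ \ \text{and}\ \ \|X-X'\|\le\tfrac1{2\nu}\quad\Longrightarrow\quad\|(I-X')^{-1}\|\le2\nu. \tag{3}$$

**Step 1: linearization.** Differentiating the EISS inequality shows that $\|\mathsf M_{ts}\|\le b\rho^{t-1-s}$ for $s<t$, so $\|\mathsf M\|\le S$. The same bound $b\rho^{t-1-s}$ holds for the derivative of $x_t$ with respect to $x_{s+1}$.

Perturb the expert's inputs by $\Delta u$, and let $U_t=\max_{s\le t}\|\Delta u_s\|$, with $U_0=0$. Then $\|\Delta x_t\|\le SU_{t-1}$. The Taylor remainder of $f$ at step $s$ is therefore at most $\frac12C_{\rm sm}(1+S^2)U_s^2$. Propagating these remainders gives

$$\|\Delta x_t-(\mathsf M\Delta u)_t\|\le QU_{t-1}^2,\qquad Q=\tfrac12SC_{\rm sm}(1+S^2). \tag{4}$$

**Step 2: accuracy of rehearsal.** For $t-\ell\le s<t$, the pulse at time $s$ is the last pulse before $t$ in its replay. Earlier pulses contribute at most $S\rho^\ell$ to a column of $\hat{\mathsf M}_{ts}$, and nonlinearity contributes at most $Qh$ by (4). In each block row, the omitted blocks have total norm at most $S\rho^\ell$. Hence

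$$\|\hat{\mathsf M}-\mathsf M\|\le\ell\sqrt{d_u}\,(S\rho^\ell+Qh)+S\rho^\ell\le\frac1{4L\Gamma}$$

for suitable $\ell$ and $h$ of the stated orders.

**Step 3: feasibility.** In the closed loop $u_t=\pi^\star(x_t)+v_t$, the map $v\mapsto u$ is $\Gamma$-Lipschitz by EISS. Its derivative at $v=0$ is $(I-\mathsf K_{\pi^\star}\mathsf M)^{-1}$. So $\mathsf S(\pi^\star,\mathsf M)\le\Gamma$, and (3) shows that $\pi^\star$ is feasible. By (3) again, the returned policy has $\mathsf S(\hat\pi,\mathsf M)\le4\Gamma$ on every demonstration.

**Step 4: generalization.** Fix a minimal $\delta$-net, and let $\pi'$ be an element within $\delta$ of $\hat\pi$. Taylor's theorem with step $\sqrt\delta\le1$ gives $\|\nabla\pi'-\nabla\hat\pi\|\le(2+C_{\rm sm})\sqrt\delta$ at expert states. For small $\delta_0$, along every expert trajectory,

$$\|(\mathsf K_{\pi'}-\mathsf K_{\hat\pi})\mathsf M\|\le\frac1{16\Gamma}. \tag{5}$$

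Call an initial state *good* for a policy $\pi$ if, along its expert trajectory,

$$\max_t\|\pi(x_t^\star)-u_t^\star\|\le\delta\qquad\text{and}\qquad\mathsf S(\pi,\mathsf M)\le8\Gamma.$$

By (3) and (5), all $n$ demonstrated initial states are good for $\pi'$.

Goodness is defined through the true dynamics, so only a union bound over the net is needed. The probability that $\pi'$ has a bad set of $D$-measure greater than $\tau$ is at most $N(\delta)e^{-n\tau}$. Integrating $\min\{1,N(\delta)e^{-n\tau}\}$ over $\tau$, the test state is bad for $\pi'$ with probability at most $(\log N(\delta)+1)/n$.

**Step 5: the rollout.** Suppose the test state is good for $\pi'$. Then $\hat\pi$ has action error at most $2\delta$ along the expert trajectory, and $\mathsf S(\hat\pi,\mathsf M)\le16\Gamma$ by (3) and (5). Expanding $\hat\pi$ around $x_t^\star$ and using (4), its rollout satisfies

$$\big\|\big((I-\mathsf K_{\hat\pi}\mathsf M)\Delta u\big)_t\big\|\le2\delta+Q'U_{t-1}^2,\qquad Q'=LQ+\tfrac12C_{\rm sm}S^2.$$

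The inverse of $I-\mathsf K_{\hat\pi}\mathsf M$ is block lower triangular, so

$$U_t\le16\Gamma\,(2\delta+Q'U_{t-1}^2).$$

Decrease $\delta_0$ so that $Q'(64\Gamma\delta)^2\le2\delta$ for all $\delta\le\delta_0$. Induction gives $U_t\le64\Gamma\delta$ for all $t$, and therefore $\mathsf{Err}\le64(1+S)\Gamma\delta$. ∎
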